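# Semi-Supervised Ensemble Regression: A Sharp Threshold Between $\log^2 m$ and $m$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ fixed regressors are evaluated on many unlabeled samples and on $\ell$ labeled ones, and that the dependence between their errors is arbitrary and unknown. How many labels does it take to combine them well? Let $R^*$ be the excess risk of their best convex combination, and let $\gamma$ be the smallest entry of the second moment matrix of their errors. Assume a fourth moment condition and bounded noise variance. We show that polynomially many unlabeled samples and $\ell\gtrsim\log^2m$ labels yield an excess risk of at most
$$(1+\epsilon)\big(\sqrt{R^*}+\sqrt{R^*-\gamma}\big)^2+O(\log^2 m/\ell).$$
For nonnegatively correlated errors, the first term is at most $4(1+\epsilon)R^*$. We prove matching lower bounds for Gaussian ensembles with such errors. Any factor below 4 requires order $m$ labels, even with unlimited unlabeled data. Any constant factor requires order $\log^2m$ labels, and order $m$ labels if there are no unlabeled data. Our method runs in quasi-polynomial time.

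## 1 Introduction

Consider $m$ regressors, or experts, that were built by others and whose accuracies are unknown. Their predictions on new samples are cheap, whereas true responses are expensive. Dror et al. (2017) developed methods that rank and combine such experts with no labels, assuming that their deviations from the optimal predictor are uncorrelated. They left two questions open: how to handle realistic dependence between the experts, and how much a limited number of labels is worth relative to unlabeled data.

The two questions belong together. Experts that share training data or architectures tend to err in the same direction. Without labels, an error common to many experts cannot be told apart from the signal. With labels the weights can be learned directly, but least squares needs at least as many labels as experts. It is natural to ask whether unlabeled data can still do most of the work when the dependence has no known structure.

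In this work we answer this question with the best convex combination as the benchmark. Section 2 describes the setup and Section 3 reviews earlier work. In Section 4 we construct, from the disagreements between the experts alone, a list of $m^{O(\log m)}$ weight vectors. For every error covariance, one of them has excess risk at most $(1+\epsilon)(\sqrt{R^*}+\sqrt{R^*-\gamma})^2$. Labels are needed only to choose from the list. No sparsity, low rank, group structure or reliable majority is assumed. Section 5 shows that neither this risk bound nor the exponent $O(\log m)$ can be improved.

Our main findings are simplest for Gaussian ensembles with nonnegatively correlated errors and a noiseless response. To reach a fixed multiple $\rho$ of the risk of the best convex combination, the following numbers of labels are necessary and sufficient.

| | $1<\rho<4$ | $\rho>4$ |
|---|---|---|
| Without unlabeled data | $\Theta(m)$ | $\Theta(m)$ |
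| With unlabeled data | $\Theta(m)$ | $\Theta(\log^2 m)$ |

More generally, for each $\theta<1$, the threshold over Gaussian ensembles with $\gamma\ge\theta R^*$ is exactly $(1+\sqrt{1-\theta})^2$. It tends to one as the error shared by all experts becomes dominant. Section 6 lists the remaining questions. Proofs not given in the main text appear in the supplement.

## 2 Problem Setup

Let $X$ be the features, $Y\in\mathbb R$ the response and $f_1,\dots,f_m$ the experts, where $m\ge2$. The response and the predictions are square integrable. Write $F=(f_1(X),\dots,f_m(X))$. We observe $n$ unlabeled copies of $F$ and $\ell$ labeled copies of $(F,Y)$, all independent. The features themselves are not observed.

Let $g(x)=\mathbb E[Y\mid X=x]$. The excess risk of an ensemble predictor $\hat y$ is
$$R(\hat y)=\mathbb E\big[(\hat y(F)-g(X))^2\big]=\mathrm{MSE}(\hat y)-\mathrm{MSE}(g).$$
The error of expert $i$ is $h_i=f_i-g$. Define
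$$\Sigma_{ij}=\mathbb E[h_ih_j],\qquad \sigma_i^2=\Sigma_{ii},\qquad \gamma=\min_{i,j}\Sigma_{ij}.$$
Dror et al. assume that $\Sigma$ is diagonal, whereas here it is arbitrary. We call the errors *nonnegatively correlated* if $\gamma\ge0$.

For $w$ in the probability simplex $\Delta\subset\mathbb R^m$, the predictor $f_w=\sum_jw_jf_j$ has error $h_w=f_w-g$ and excess risk $R(w)=w^T\Sigma w$. Unlabeled data reveal the disagreements
$$D_{ij}=\mathbb E[(f_i-f_j)^2]=\sigma_i^2+\sigma_j^2-2\Sigma_{ij}.$$
These are related to the risk by the ambiguity decomposition of Krogh and Vedelsby (1995),
$$w^T\Sigma w=\sum_jw_j\sigma_j^2-\tfrac12w^TDw,\qquad w\in\Delta.\tag{1}$$

**Optimal Weights.** Let $p$ minimize $R$ over $\Delta$, and let $R^*=R(p)$. Since $R^*$ is an average of entries of $\Sigma$, we have $R^*\ge\gamma$. Put
$$\delta=\sqrt{R^*},\qquad \kappa=\sqrt{R^*-\gamma},\qquad T=\delta+\kappa .$$
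The quantity $T^2$ is the risk that few labels can achieve.

**Lemma 1.** *For every $i$ and every $v\in\Delta$,*
$$p_i\sigma_i^2\le T^2\qquad\text{and}\qquad \sum_jv_j\sigma_j\le\sqrt m\,\big(\sqrt{R(v)}+\kappa\big).$$

*Proof.* All entries of $\Sigma$ are at least $\gamma\ge-\kappa^2$. If $p_i>0$, optimality of $p$ gives $\delta^2=(\Sigma p)_i\ge p_i\sigma_i^2-\kappa^2$, which proves the first claim. Similarly $R(v)\ge\sum_jv_j^2\sigma_j^2-\kappa^2$, and the second claim follows by Cauchy–Schwarz. ∎

## 3 Previous Work

### 3.1 Unsupervised Ensemble Regression

The spectral methods of Dror et al. (2017) and Tenzer et al. (2022) are derived under uncorrelated deviations from $g$. For independent Gaussian errors, Compton and Valiant (2024) attain, up to logarithmic factors, the known-variance error of the ensemble without its best member. In classification, Jaffe et al. (2016) allow dependence through a layer of latent variables. Each of these works relies on a specific dependence structure.

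### 3.2 Supervised Ensemble Regression

Perrone and Cooper (1992) and Breiman (1996) fit the weights to labeled data. For bounded experts, the minimax regret relative to the best convex combination has order $m/\ell$ when $m\le\sqrt\ell$. For larger $m$ it has the slow order $\sqrt{\log(1+m/\sqrt\ell)/\ell}$ (Tsybakov, 2003). The lower bound holds when the feature distribution is known, so unlabeled data cannot improve it. We determine how much accuracy must be given up to replace $m$ by $\log^2m$.

### 3.3 Semi-Supervised Ensembles

Krogh and Vedelsby (1995) proposed to estimate the last term of (1) from unlabeled data. The $m$ individual errors must then still be estimated from labels. The same is true of the method of Balsubramani and Freund (2015) for classifiers. Chen et al. (2021) compare labeled and unlabeled data in a binary latent variable model with sparse unmodeled dependencies.

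Several of our tools come from elsewhere. Using unlabeled data to shrink a hypothesis class is the principle of Balcan and Blum (2010). Choosing from a list with a few trusted points is the semi-verified approach of Charikar et al. (2017), whose error grows as the fraction of good points decreases. Our selection step is a median-of-means tournament (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

Sampling experts according to the optimal weights goes back to Maurey (Pisier, 1981). Maurey's argument averages the sampled experts. If $p$ is spread over $k$ comparable uncorrelated experts, it therefore needs order $k$ of them to come within a constant factor of $R^*$. We instead use the sampled experts to grade all the others, and $O(\log m)$ of them suffice for this.

## 4 Semi-Supervised Ensemble Regression

### 4.1 Anchor Experts

By (1), it is enough to know the values $\sigma_j^2$ up to a common additive constant. An expert $i$ whose own error is known provides a grade for every expert $j$, namely
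$$D_{ij}-\sigma_i^2=\sigma_j^2-2\Sigma_{ij}.$$
Given several such experts, which we call *anchors*, we take the largest grade. This picks out the anchor with the smallest $\Sigma_{ij}$, although we do not know that value. The next lemma shows that a few anchors serve all $j$ at once. Throughout this section, $0<\epsilon\le1/10$ and $s\ge1$ is an integer.

**Lemma 2.** *Let $A=m^{1/s}/(1-\epsilon^2)$. There are indices $i_1,\dots,i_s$ with $\sigma_{i_a}\le\sqrt m\,T/\epsilon$ such that $b_j=\min_a\Sigma_{i_aj}$ satisfies*
$$\gamma\le b_j\le\gamma+A\big((\Sigma p)_j-\gamma\big)\qquad\text{for all }j.\tag{2}$$

*Proof.* Let $G=\{i:\sigma_i\le\sqrt m\,T/\epsilon\}$. By Lemma 1, each $i\notin G$ has $p_i\le\epsilon^2/m$, so $p(G)\ge1-\epsilon^2$. Draw $i_1,\dots,i_s$ independently from $p$ conditioned on $G$.

For fixed $j$, the variable $\Sigma_{i_aj}-\gamma$ is nonnegative, with mean at most $((\Sigma p)_j-\gamma)/(1-\epsilon^2)$. By Markov's inequality, it strictly exceeds $A((\Sigma p)_j-\gamma)$ with probability strictly less than $m^{-1/s}$. Hence (2) fails for this $j$ with probability less than $1/m$. A union bound over $j$ completes the proof. ∎

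### 4.2 A Short List from Unlabeled Data

We know neither the anchors nor their errors, so we enumerate both.

> **Algorithm 1: Anchored aggregation**
>
> **Input:** The two samples, parameters $s,\epsilon$ and a failure probability $\beta$.
>
> 1. Let $\hat D_{ij}$ be the mean of $(f_i-f_j)^2$ over the unlabeled sample. Set $K=\lceil8m/\epsilon^4\rceil$.
> 2. For each tuple $I=(i_1,\dots,i_s)$, let $d_I^2=\max_{a,a'}\hat D_{i_ai_{a'}}$. For each choice of offsets $t_1,\dots,t_s$ in the grid $\{zd_I^2/K: z\in\mathbb Z,\ |z|\le K^2\}$, add to the list $\mathcal L$ one minimizer over $\Delta$ of
> $$\Phi(w)=\sum_jw_j\max_a\big(\hat D_{i_aj}-t_a\big)-\tfrac12w^T\hat Dw .$$
> 3. Let $J$ be the least odd integer that is at least $8\log(2|\mathcal L|^2/\beta)$. Form $J$ disjoint blocks of $\lfloor\ell/J\rfloor$ labeled samples. Let $Q(u,v)$ be the median of the block means of $(f_u-Y)^2-(f_v-Y)^2$.
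>
> **Output:** $\hat w\in\arg\min_{u\in\mathcal L}\max_{v\in\mathcal L}Q(u,v)$.

Let $\hat\Sigma$ be the unobserved second moment matrix of the errors on the unlabeled sample. Then
$$\hat D_{ij}=\hat\Sigma_{ii}+\hat\Sigma_{jj}-2\hat\Sigma_{ij}.\tag{3}$$
By (1) applied to $\hat\Sigma$, each problem in Step 2 is a convex quadratic program. Our central result is deterministic.

**Theorem 1.** *Let $\Sigma$ and $\hat\Sigma$ be any positive semidefinite matrices with*
$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le\frac{\epsilon^3}{m}\,\sigma_i\sigma_j\qquad\text{for all }i,j.\tag{4}$$
*The list built from (3) has at most $(m/\epsilon)^{11s}$ elements, and one of them satisfies*
$$\sqrt{R(w)}\le(1+6\epsilon)\,m^{1/s}\big(\sqrt{R^*}+\sqrt{R^*-\gamma}\big).$$

*Proof.* The list has at most $(m(2K^2+1))^s\le(163m^3/\epsilon^8)^s\le(m/\epsilon)^{11s}$ elements. Let $I$ be the tuple of Lemma 2, and write $\hat\sigma_i^2=\hat\Sigma_{ii}$.

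*Step 1: the grid contains good offsets.* We claim that there are grid points of the form
$$t_a=\hat\sigma_{i_a}^2-\hat\sigma_{i_1}^2+2e_a,\qquad |e_a|\le\epsilon^2T^2/2.\tag{5}$$
Let $B=\sqrt{8m}/\epsilon$, so that $K\ge B^2/\epsilon^2$. By (4) and Lemma 2, $\hat\sigma_{i_a}\le BT/2$. The triangle inequality for the seminorm defined by $\hat\Sigma$ gives $|\hat\sigma_{i_a}-\hat\sigma_{i_1}|\le d_I\le BT$. Hence
$$|\hat\sigma_{i_a}^2-\hat\sigma_{i_1}^2|\le d_IBT .$$
If $d_IB\le\epsilon^2T$, then $t_a=0$ satisfies (5). Otherwise $d_IBT\le d_I^2B^2/\epsilon^2\le Kd_I^2$, so these differences lie within the range of the grid. Its mesh is $d_I^2/K\le\epsilon^2T^2$, and (5) follows.

*Step 2: the optimality condition.* With these offsets,
$$\hat D_{i_aj}-t_a=\hat\sigma_j^2+\hat\sigma_{i_1}^2-2(\hat\Sigma_{i_aj}+e_a).$$
Put $\hat b_j=\min_a(\hat\Sigma_{i_aj}+e_a)$. Identity (1) shows that on $\Delta$,
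$$\Phi(w)=w^T\hat\Sigma w-2\hat b^Tw+\hat\sigma_{i_1}^2 .$$
Let $w$ be the minimizer placed in the list. The derivative of $\Phi$ at $w$ in the direction $p-w$ is nonnegative, so
$$w^T\hat\Sigma w\le w^T\hat\Sigma p+\hat b^T(w-p).\tag{6}$$

*Step 3: removing the perturbations.* Let $r=\sqrt{R(w)}$ and $U=r+T$. By Lemma 1, $\sum_jv_j\sigma_j\le\sqrt m\,U$ for $v\in\{w,p\}$. By (4), (5) and the bound on $\sigma_{i_a}$,
$$|\hat b_j-b_j|\le\epsilon^2T\sigma_j/\sqrt m+\epsilon^2T^2/2.$$
Hence, for $v\in\{w,p\}$,
$$|w^T(\hat\Sigma-\Sigma)v|\le\epsilon^3U^2,\qquad |(\hat b-b)^Tv|\le\tfrac32\epsilon^2U^2 .$$
Inserting these bounds into (6) gives
$$r^2\le w^T\Sigma p+b^T(w-p)+4\epsilon^2U^2 .$$

*Step 4: solving for $r$.* By (2), $b^T(w-p)\le A(w^T\Sigma p-\gamma)$. Also $w^T\Sigma p\le r\delta$ by Cauchy–Schwarz, and $\gamma=\delta^2-\kappa^2$. Therefore
$$(r-\delta)(r-A\delta)\le A\kappa^2+4\epsilon^2U^2 .$$
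If $r\ge A\delta$, the left side is at least $(r-A\delta)^2$, because $A\ge1$. In all cases, then,
$$r\le A\delta+\sqrt A\,\kappa+2\epsilon U\le AT+2\epsilon(r+T).$$
Since $\epsilon\le1/10$, we conclude that
$$r\le\frac{1+2\epsilon}{(1-2\epsilon)(1-\epsilon^2)}\,m^{1/s}T\le(1+6\epsilon)\,m^{1/s}T.\qquad∎$$

### 4.3 Choosing with Few Labels

The statistical guarantee uses a standard moment condition, which places no restriction on $\Sigma$:
$$\mathrm{Var}(Y\mid X)\le\tau^2,\qquad \mathbb E[h_w^4]\le L^4R(w)^2\quad\text{for all }w\in\Delta.\tag{7}$$

**Theorem 2.** *Let $0<\beta\le1/2$, $s=\lceil\epsilon^{-1}\log m\rceil$ and $H=\log^2m+\log(1/\beta)$. There is a constant $C$, depending only on $\epsilon$ and, in part (a), on $L$, such that the following hold whenever $\ell\ge CH$.*

*(a) If (7) holds and $n\ge Cm^4/\beta$, then with probability at least $1-\beta$,*
$$R(\hat w)\le e^{20\epsilon}\,T^2+C\,\frac{\tau^2H}{\ell}.$$
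*If each $h_i$ also has sub-Gaussian norm at most $L\sigma_i$, then $n\ge Cm^2\log(m/\beta)$ suffices.*

*(b) If instead $|Y|\le1$ and $|f_i|\le1$ for all $i$, then for every $n\ge1$, with probability at least $1-\beta$,*
$$R(\hat w)\le e^{21\epsilon}\,T^2+C\,\frac H\ell+C\sqrt{\frac{\log(m/\beta)}{n}} .$$

The algorithm does not need to know $R^*$, $\gamma$, $\tau$, $L$ or any moment of $Y$. In part (b), the slow square-root term of convex aggregation involves only the unlabeled sample size.

**Remark 1.** The output also yields the accuracies of all the experts. By the triangle inequality in $L^2$, the distance $\|f_j-f_{\hat w}\|$ differs from $\sigma_j$ by at most $\sqrt{R(\hat w)}$ for every $j$. Estimating these distances requires no further labels.

## 5 Lower Bounds

For $\theta<1$ and $\tau\ge0$, let $\mathcal G_m(\theta,\tau)$ be the class of problems in which:

- $(F,g(X))$ is a centered Gaussian vector, of any scale;
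- $Y=g(X)+\tau\xi$, with $\xi$ an independent standard normal variable;
- $\gamma\ge\theta R^*$.

The case $\theta=0$ is that of nonnegatively correlated errors. On this class $T^2\le\rho^*(\theta)R^*$, where
$$\rho^*(\theta)=\big(1+\sqrt{1-\theta}\big)^2 .$$
A method is *$(\rho,\Psi)$-accurate* if, on every problem in the class, $R(\hat y)\le\rho R^*+\Psi$ with probability at least $3/4$. It may be randomized, and it may output any measurable function of $F$.

**Theorem 3.** *Fix $\theta<1$ and $\rho\ge1$. There are $c>0$ and $m_0$, depending only on $\theta$ and $\rho$, such that for all $m\ge m_0$, $\tau\ge0$ and $0<\Psi<\infty$, every $(\rho,\Psi)$-accurate method satisfies:*

*(a) $\ell\ge c\,m\,(1+\tau^2/\Psi)$, provided that $\rho<\rho^*(\theta)$;*

*(b) $\ell\ge c\,(\log^2m)\,(1+\tau^2/\Psi)$;*

*(c) $n+\ell\ge c\,m$.*

*Parts (a) and (b) hold even if the method is given the law of $F$ and the marginal law of $Y$.*

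Together, Theorems 2 and 3 determine the label complexity.

**Corollary 1.** *In the setting of Theorem 3, let $\ell^*$ be the least number of labels used by a $(\rho,\Psi)$-accurate method, with no limit on $n$. Up to constants depending only on $\theta$ and $\rho$,*
$$\ell^*\asymp\Big(1+\frac{\tau^2}{\Psi}\Big)\times\begin{cases}m,&1<\rho<\rho^*(\theta),\\ \log^2m,&\rho>\rho^*(\theta).\end{cases}$$
*In the second case, $n=O(m^2\log m)$ suffices.*

*Proof.* The lower bounds are Theorem 3. For $\rho>\rho^*(\theta)$, apply Theorem 2(a) with $L=2$, $\beta=1/4$ and small $\epsilon$. For $\rho>1$, use ordinary least squares on the labeled sample. With a Gaussian design and $\ell>m+1$, its expected risk exceeds that of the best linear predictor by at most $(R^*+\tau^2)m/(\ell-m-1)$. Markov's inequality gives the upper bound. ∎

**Remark 2.** The trade-off in Theorem 1 is also tight. Take $\theta=0$, $\rho\ge20$ and $m\ge(16\rho)^4$. Consider lists that depend only on the law of $F$ and always contain a predictor of risk at most $\rho R^*$. The smallest worst-case size of such a list is $\exp\Theta(\log^2m/\log\rho)$. The upper bound is Theorem 1 with $\epsilon=1/10$. The lower bound is the family of Section A.4 with a prime $q\in[8\rho,16\rho]$.

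For fixed $\epsilon$, Algorithm 1 solves $m^{O(\log m)}$ quadratic programs. The next result gives evidence that this cost is inherent. A *statistical query* of tolerance $\nu$ specifies a function $\phi(F,Y)\in[-1,1]$ and receives an arbitrary number within $\nu$ of its mean.

**Proposition 1.** *Fix $\theta<1$ and $\rho\ge1$. Suppose that a deterministic method is given the law of $F$, uses statistical queries of tolerance $m^{-1/20}$, and always achieves $R(\hat y)\le\rho R^*$ on $\mathcal G_m(\theta,0)$. Then it makes $m^{\Omega(\log m)}$ queries in the worst case.*

## 6 Summary and Discussion

Unlabeled predictions remain highly informative when the errors of the experts are arbitrarily dependent. They determine a combination of risk about $(\sqrt{R^*}+\sqrt{R^*-\gamma})^2$ up to $O(\log^2m)$ bits. Under a moment condition, a comparable number of labels supplies these bits. For Gaussian ensembles, any uniform constant-factor improvement costs as many labels, in order, as least squares on all $m$ experts.

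Several questions remain. We have not determined the label complexity at $\rho=\rho^*(\theta)$ itself. The number of unlabeled samples needed in the Gaussian case lies between order $m$ and order $m^2\log m$. Finally, Algorithm 1 is not practical for large ensembles, and we have not evaluated it empirically. It would be useful to identify natural ensembles in which good anchors can be found without enumeration.

# Supplementary Material

## A Proofs

Norms and inner products of random variables are those of $L^2$.

### A.1 Proof of Theorem 2

*The selection step.* Condition on the unlabeled sample, which fixes $\mathcal L$. Since $|\mathcal L|\le(m/\epsilon)^{11s}$, we have $J\le C'H$ for a constant $C'$ depending only on $\epsilon$. For $u,v\in\mathcal L$,
$$(f_u-Y)^2-(f_v-Y)^2=h_u^2-h_v^2-2(Y-g)(h_u-h_v).$$
This variable has mean $R(u)-R(v)$. Under (7), its standard deviation is at most
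$$S_{uv}=L^2\big(R(u)+R(v)\big)+2\tau\big(\sqrt{R(u)}+\sqrt{R(v)}\big).$$
The variable also equals $(h_u-h_v)(f_u+f_v-2Y)$. So in case (b) the same bound holds with $L=0$ and $\tau=2$.

Let $\lambda=\sqrt{8J/\ell}$, and take $C$ so large that $\ell\ge J$ and $\lambda L^2\le\epsilon/2$. By Chebyshev's inequality, a block mean deviates by more than $\lambda S_{uv}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. We take a union bound and use $2\lambda\tau\sqrt R\le\epsilon R/2+2\lambda^2\tau^2/\epsilon$. With probability at least $1-\beta/2$, all pairs then satisfy
$$|Q(u,v)-R(u)+R(v)|\le\epsilon\big(R(u)+R(v)\big)+\zeta,\qquad \zeta=4\lambda^2\tau^2/\epsilon .$$
Let $u_0$ minimize $R$ over $\mathcal L$. On this event,
$$(1-\epsilon)R(\hat w)-(1+\epsilon)R(u_0)-\zeta\le Q(\hat w,u_0)\le\max_vQ(u_0,v)\le2\epsilon R(u_0)+\zeta .$$
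Therefore
$$R(\hat w)\le(1+6\epsilon)R(u_0)+3\zeta .\tag{8}$$

*Part (a).* By (7), $\mathrm{Var}(h_ih_j)\le L^4\sigma_i^2\sigma_j^2$. By Chebyshev's inequality and a union bound, (4) fails with probability at most $L^4m^4/(n\epsilon^6)\le\beta/2$. In the sub-Gaussian case the products $h_ih_j$ are sub-exponential. Bernstein's inequality then bounds this probability by $2m^2\exp(-c'n/m^2)$, with $c'=c'(\epsilon,L)>0$.

When (4) holds, Theorem 1 gives $R(u_0)\le e^{14\epsilon}T^2$, since $m^{1/s}\le e^\epsilon$. Now apply (8).

*Part (b).* By Hoeffding's inequality, with probability at least $1-\beta/2$, all entries of $\hat\Sigma-\Sigma$ have absolute value at most $\eta=O(\sqrt{\log(m/\beta)/n})$. Replacing $\Sigma$ by $\hat\Sigma$ then changes each of $R^*$ and $\gamma$ by at most $\eta$, so it increases $T$ by at most $3\sqrt\eta$. Apply Theorem 1 with both matrices equal to $\hat\Sigma$. This gives
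$$R(u_0)\le e^{14\epsilon}(T+3\sqrt\eta)^2+\eta\le e^{15\epsilon}T^2+O(\eta/\epsilon),$$
and (8) completes the proof. ∎

### A.2 A Reduction for the Lower Bounds

Parts (a) and (b) of Theorem 3 use a form of Fano's inequality.

**Lemma 3.** *Let $F$ be a centered Gaussian vector and $Z_0$ an independent standard normal variable. Let $\{v_S\}$ be a finite family of linear functions of $F$ with $\|v_S\|^2=V$, and let $g_S=v_S+\omega Z_0$ with $\omega>0$. Suppose that for some $r,\Gamma>0$ and $H\ge3$:*

1. *each problem $(F,g_S)$ satisfies $\gamma\ge\theta R^*$ and $r^2+\omega^2-\rho R^*\ge\Gamma$;*
2. *every closed $L^2$ ball of radius $r$ contains at most a fraction $e^{-H}$ of the $v_S$.*

*Then every $(\rho,\Psi)$-accurate method has $\ell\ge(H/V)(\omega^2+\Gamma\tau^2/\Psi)$, even if it is given the law of $F$ and the marginal law of $Y$.*

*Proof.* Multiply $F$ and all $g_S$ by $\lambda=\sqrt{\Psi/\Gamma}$, and draw $S$ uniformly. The two given laws do not depend on $S$. We have $R(\hat y)=\|\hat y-\lambda v_S\|^2+\lambda^2\omega^2$. By condition 1, the event $E=\{\|\hat y/\lambda-v_S\|\le r\}$ therefore has probability at least $3/4$ under the joint law $P$ of $S$ and the data.

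Let $P_0$ be the law obtained by replacing the labels with independent $N(0,\lambda^2\omega^2+\tau^2)$ variables. Under $P_0$ the output is independent of $S$, so $P_0(E)\le e^{-H}$. The data processing inequality gives
$$\frac{\ell\lambda^2V}{2(\lambda^2\omega^2+\tau^2)}=\mathrm{KL}(P\|P_0)\ge\tfrac34H-\log2\ge\frac H2 .\qquad∎$$

### A.3 Proof of Theorem 3(a)

Let $a=(1-\theta)^{-1/2}$. The condition $\rho<\rho^*(\theta)$ says that $\rho a^2<(1+a)^2$. So we can fix $\epsilon\in(0,1)$ with
$$\Gamma_0=(1-\epsilon)(1+a)^2+\epsilon-\rho(a^2+\epsilon)>0 .$$
Let the $f_j$ be independent standard normal variables. Form $k=\lfloor m/b\rfloor$ disjoint blocks of $b=\lceil e^2/\epsilon\rceil$ experts. Let $S$ range over the sets consisting of one index $j(B)$ from each block $B$, and put
$$v_S=\frac{1+a}{k}\sum_{j\in S}f_j,\qquad \omega^2=\frac\epsilon k,\qquad r^2=\frac{(1-\epsilon)(1+a)^2}{k}.$$

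For $w\in\Delta$, Cauchy–Schwarz gives $\|f_w-v_S\|^2\ge(1+a-\sum_{j\in S}w_j)^2/k\ge a^2/k$. Equality holds for uniform weights on $S$, so $kR^*=a^2+\epsilon$. Moreover,
$$k\Sigma_{ij}\ge(1+a)^2-2(1+a)+\epsilon=kR^*-1 .$$
Thus $R^*-\gamma\le1/k\le(1-\theta)R^*$, and condition 1 holds with $\Gamma=\Gamma_0/k$.

Next fix $u\in L^2$, and let $\sum_ju_jf_j$ be its projection on the span of the experts. Put $U_B=u_{j(B)}^2/\sum_{j\in B}u_j^2$, with $0/0=0$. In each block, the distance to $(u_j)_{j\in B}$ is at least the distance to the line it spans. Hence
$$\|u-v_S\|^2\ge\frac{(1+a)^2}{k^2}\sum_B(1-U_B).$$
So $\|u-v_S\|\le r$ forces $\sum_BU_B\ge\epsilon k$.

For uniform $S$, the $U_B$ are independent, lie in $[0,1]$ and have mean at most $1/b$. Therefore $\mathbb Ee^{2U_B}\le1+e^2/b\le e^\epsilon$, and $\Pr(\sum_BU_B\ge\epsilon k)\le e^{-\epsilon k}$. For large $m$, Lemma 3 applies with $H=\epsilon k$ and $V=(1+a)^2/k$, and gives the claim. ∎

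### A.4 Proof of Theorem 3(b)

We need quasi-polynomially many well separated regression functions that are all consistent with one law of $F$. We obtain them from alternating matrices over a finite field. The underlying incidence structure is the classical one of a hyperbolic quadric (Brouwer et al., 1989), and we verify the facts we need directly.

Fix a prime $q\ge\max\{3,\,8\rho/(1-\theta)\}$. Let $d=\lfloor\log m/(2\log q)\rfloor$, and take $m$ so large that $d\ge3$. Let $\mathcal M$ be the set of $d\times d$ matrices over $\mathbb F_q$ with $M^T=-M$. Let $\mathcal P$ contain one nonzero vector from each line through the origin of $\mathbb F_q^d$, and put $k=|\mathcal P|=(q^d-1)/(q-1)$.

*The experts.* There is one expert for each pair $(x,y)$ with $x\in\mathcal P$, $y\in\mathbb F_q^d$ and $x\cdot y=0$. This gives $kq^{d-1}\le m$ experts. We add duplicates to reach $m$, which changes neither $R^*$ nor $\gamma$. The experts are centered Gaussian variables with covariance
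$$\langle f_{x,y},f_{x',y'}\rangle=q^{2d-3}\Pr(Mx=y,\ Mx'=y'),$$
where $M$ is uniform on $\mathcal M$. This is a multiple of a Gram matrix of indicator functions, so it is positive semidefinite.

The uniform law on $\mathcal M$ is invariant under $M\mapsto P^TMP$ for invertible $P$. We may therefore compute these probabilities from the first two columns of $M$. The vector $Mx$ is uniform on the $q^{d-1}$ solutions of $x\cdot y=0$. For distinct $x,x'\in\mathcal P$, the pair $(Mx,Mx')$ is uniform on the $q^{2d-3}$ solutions of
$$x\cdot y=0,\qquad x'\cdot y'=0,\qquad x\cdot y'+x'\cdot y=0 .$$
Hence
$$\langle f_{x,y},f_{x',y'}\rangle=\begin{cases}q^{d-2}\,\mathbf 1\{y=y'\},&x=x',\\ \mathbf 1\{x\cdot y'+x'\cdot y=0\},&x\ne x'.\end{cases}$$

*The regression functions.* For $M\in\mathcal M$, put
$$S_M=\{(x,Mx):x\in\mathcal P\},\qquad v_M=\frac1k\sum_{j\in S_M}f_j,\qquad \omega^2=\frac1{(1-\theta)q}.$$
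For $x'\neq x$, the experts $(x,y)$ and $(x',Mx')$ have covariance one exactly when $x'\cdot(y-Mx)=0$. If $y=Mx$, this always holds. Otherwise it defines a hyperplane, which contains $(k-1)/q$ elements of $\mathcal P$, one of them being $x$. Thus $\langle v_M,f_j\rangle$ equals
$$\alpha_1=\frac{k-1+q^{d-2}}{k}\quad(j\in S_M),\qquad \alpha_0=\frac{(k-1)/q-1}{k}\quad(j\notin S_M).$$
Since $k\ge q^{d-1}$, we have $1\le\alpha_1\le1+1/q$ and $0\le\alpha_0\le1/q$. Also $\|v_M\|^2=\alpha_1$.

*Condition 1.* Since $v_M$ is a convex combination of experts, $R^*=\omega^2$. Further,
$$\Sigma_{ij}-\omega^2=\langle f_i,f_j\rangle-\langle v_M,f_i\rangle-\langle v_M,f_j\rangle+\alpha_1 .$$
This is at least $1-\alpha_1$ if both indices lie in $S_M$, at least $-\alpha_0$ if exactly one does, and at least $\alpha_1-2\alpha_0$ if neither does. Each of these is at least $-1/q$. Hence $\gamma\ge\omega^2-1/q=\theta R^*$. As $\rho R^*\le1/8$, condition 1 holds with $r=1/2$ and $\Gamma=1/8$.

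*Condition 2.* Let $\pi_{MM'}$ be the fraction of $\mathcal P$ that lies in the kernel of $M-M'$. Then
$$\langle v_M,v_{M'}\rangle=\alpha_0+(\alpha_1-\alpha_0)\pi_{MM'},\qquad \pi_{MM'}\le q^{-\operatorname{rank}(M-M')}.\tag{9}$$
A nonzero alternating matrix has rank at least two. So for $M\ne M'$,
$$\|v_M-v_{M'}\|^2=2(\alpha_1-\alpha_0)(1-\pi_{MM'})\ge2\cdot\tfrac23\cdot\tfrac89>1 .$$
A ball of radius $1/2$ thus contains at most one $v_M$. Lemma 3 applies with $V\le2$ and $H=\log|\mathcal M|=\binom d2\log q$, which has order $\log^2m$. ∎

### A.5 Proof of Theorem 3(c)

We may assume $\theta\ge0$, because the class grows as $\theta$ decreases. Put
$$\Lambda=\frac{128\rho}{1-\theta},\qquad b=\lceil200\Lambda\rceil,\qquad k=\lfloor m/b\rfloor,\qquad a^2=\frac\Lambda k,\qquad \omega^2=\frac{\theta}{(1-\theta)k}.$$
Take $m$ so large that $a^2\le1/4$. Form $k$ disjoint blocks of size $b$, and let $S$ consist of one independent uniform index $j(B)$ from each block. With independent $W\sim N(0,a^2)$ and standard normal $Z_0,\dots,Z_m$, set
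$$f_j=Z_j+\mathbf 1\{j\in S\}\,W,\qquad g=W+\omega Z_0 .$$
Here $\gamma\ge\omega^2$ and $R^*\le1/k+\omega^2=1/((1-\theta)k)$. So $\gamma\ge\theta R^*$ and $\rho R^*\le a^2/128$.

Scaling the problem up, and then changing units, lets us assume $\Psi\le a^2/128$. This alters $\tau$, which plays no role below. An accurate method then has $R(\hat y)\le a^2/64$ with probability at least $3/4$. By Markov's inequality, at a fresh test point,
$$\Pr\big(|\hat y(F)-g|\le a/4\big)\ge9/16 .\tag{10}$$

Suppose that $t=n+\ell\le k/(10^4\Lambda^3)$. Let $\mathcal D$ consist of the values of $(F,W,Y)$ at all $t$ training points, which is more than the method sees. Given $\mathcal D$, the indices $j(B)$ are independent, with posterior laws $\pi_B$.

Compare the joint law of $(S,\mathcal D)$ with the law in which $W$ is not added to the predictions in block $B$. The Kullback–Leibler divergence is $ta^2/2$. Under the second law $j(B)$ is independent of $\mathcal D$, so the same function $\pi_B(j(B))$ has mean $1/b$. Pinsker's inequality gives
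$$\mathbb E\sum_{j\in B}\pi_B(j)^2=\mathbb E\,\pi_B(j(B))\le\frac1b+\frac{a\sqrt t}{2}.$$

Now condition on $\mathcal D$ and on the test values of $W$ and $Z_0$. The blocks of the test vector $F$ are independent, with laws $\sum_j\pi_B(j)N(We_j,I)$. Any leftover coordinates are independent standard normal variables. The $\chi^2$ divergence of block $B$ from $N(0,I)$ equals $(e^{W^2}-1)\sum_j\pi_B(j)^2$. Moreover, $\mathbb Ee^{W^2}-1\le2a^2$.

Kullback–Leibler divergence is additive over blocks and is bounded by $\chi^2$. So the divergence of the law of $(\mathcal D,g,F)$ from the law in which $F$ is an independent standard normal vector is at most
$$2ka^2\Big(\frac1b+\frac{a\sqrt t}2\Big)=\frac{2\Lambda}b+\sqrt{\frac{\Lambda^3t}{k}}\le0.02 .$$
The two laws are therefore within $0.1$ in total variation. Under the second, $g$ is independent of $\hat y(F)$ and is normal with variance at least $a^2$. The event in (10) then has probability at most $1/(2\sqrt{2\pi})<0.2$. Its true probability is thus below $0.3$, which contradicts (10). ∎

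### A.6 Proof of Proposition 1

We apply the correlation argument of Feldman et al. (2017) to the family of Section A.4. Let $\bar v$ be the average of the $v_M$, and put $z_M=v_M-\bar v$. For each $M$, the average of $\pi_{MM'}$ over $M'$ is $q^{1-d}$. So (9) gives
$$c_{MM'}:=\langle z_M,z_{M'}\rangle=(\alpha_1-\alpha_0)(\pi_{MM'}-q^{1-d}).$$
In problem $M$, the variable $Y-\bar v=z_M+\omega Z_0$ has variance $V_0=c_{MM}+\omega^2$, which does not depend on $M$.

Let $P_0$ be the law under which $Y-\bar v\sim N(0,V_0)$ is independent of $F$. Let $L_M$ be the likelihood ratio of problem $M$ with respect to $P_0$. With $\mathsf H_j$ the orthonormal Hermite polynomials, Mehler's formula reads
$$L_M=\sum_{j\ge0}\Big(\frac{c_{MM}}{V_0}\Big)^{j/2}\,\mathsf H_j\Big(\frac{z_M}{\|z_M\|}\Big)\,\mathsf H_j\Big(\frac{Y-\bar v}{\sqrt{V_0}}\Big).$$
Hence $\mathbb E_0[L_ML_{M'}]=\sum_{j\ge0}(c_{MM'}/V_0)^j$, and
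$$\big|\mathbb E_0[(L_M-1)(L_{M'}-1)]\big|\le|c_{MM'}|/\omega^2 .$$
Always $|c_{MM'}|\le2$. By (9), $|c_{MM'}|\le2q^{-d/4}$ when $M-M'$ has rank above $d/4$. An alternating matrix of rank at most $d/4$ is a sum of $\lfloor d/8\rfloor$ matrices of the form $uv^T-vu^T$, so there are at most $q^{d^2/4}$ of them.

Suppose that the mean of a query differs from its mean under $P_0$ by more than $\nu=m^{-1/20}$ in $N$ of the problems. Sum these differences with the appropriate signs and apply Cauchy–Schwarz. This gives
$$N^2\nu^2\le\frac2{\omega^2}\big(Nq^{d^2/4}+N^2q^{-d/4}\big).$$
Since $q^{-d/4}=O(m^{-1/8})=o(\nu^2)$, it follows that $N\le q^{d^2/4+O(d)}$ for large $m$.

Answer every query by its mean under $P_0$. Each answer is valid for all but $q^{d^2/4+O(d)}$ of the $q^{d(d-1)/2}$ problems. By Section A.4, any one output achieves risk $\rho R^*$ in at most one problem. So the method cannot stop while two problems remain consistent with the answers. It therefore makes at least $q^{d^2/4-O(d)}=m^{\Omega(\log m)}$ queries. ∎
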